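\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{hyperref}

\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Cost}{\mathit{Cost}}
\newcommand{\eps}{\varepsilon}
\newcommand{\lo}{\mathit{lo}}
\newcommand{\hi}{\mathit{hi}}
\newtheorem{definition}{Definition}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{corollary}[definition]{Corollary}

\title{A Distributed $(1+\eps)$-Approximate Assignment on Rings with Optimal Deterministic Message Complexity for Fixed $\eps$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Each of $n$ agents on a ring stores some items, and each item has one of $m\ge n$ colors. The colors must be divided among the agents as evenly as possible, while minimizing the number of items that have to travel to the agent in charge of their color. Let $p$ be the largest number of items of one color at one agent. De Marco, Leoncini and Montangero obtained approximation ratios $3$ and $2+\eps$ with $O(mn)$ messages, on synchronous rings and for $m$ polynomial in $n$.

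For every $0<\eps\le1$ we give a deterministic $(1+\eps)$-approximation algorithm for asynchronous rings that uses
\[
O\Big(\frac{n}{\log n}\Big(\frac m\eps\log\frac2\eps+\log\log p\Big)\Big)
\]
messages of $O(\log n)$ bits. For fixed $\eps$ this is optimal: every deterministic asynchronous algorithm with a constant ratio needs $\Omega(n(m+\log\log p)/\log n)$ messages. This also answers, for such algorithms, their question of whether the dependence on $p$ can be removed. On synchronous rings, for fixed $\eps$ and every $p$, we obtain ratio $1+\eps$ with $O(mn/\log n)$ messages within their time bound $O(n\log p)$.

\medskip\noindent
{\bf keywords:} distributed computing; ring; assignment; message complexity; auction.
\end{abstract}

\section{Introduction}

We study a redistribution problem of De Marco, Leoncini and Montangero \cite{DLM06,DLM}. Agents $a_0,\dots,a_{n-1}$ sit on a ring and store items whose colors are numbered $0,\dots,m-1$. They want to put one agent in charge of each color, and to share the colors evenly. All items of a color are then moved to the agent in charge of it, and the goal is to move few items.

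Let $Q_{j,i}$ be the number of items of color $j$ stored by $a_i$. We call it the \emph{weight} of the pair $(j,i)$, and we set $p=\max_{j,i}Q_{j,i}$. Throughout the paper $m\ge n\ge2$, and
\[
K=\lfloor m/n\rfloor,\qquad r=m-Kn .
\]
Logarithms are in base two. In asymptotic bounds, $\log p$ and $\log\log p$ are taken to be at least $1$.

\begin{definition}[Balanced Coloring]
A map $\pi$ from colors to agent indices is a \emph{balanced coloring} if $r$ agents receive $K+1$ colors and the others receive $K$. A partial map is \emph{admissible} if no agent receives more than $K+1$ colors and at most $r$ agents receive $K+1$.
\end{definition}

The admissible maps are exactly those that extend to balanced colorings.

\begin{definition}[Distributed Balanced Color Assignment Problem]
Agent $a_i$ is given the weights $Q_{0,i},\dots,Q_{m-1,i}$ and must output $\pi^{-1}(i)$, for a common balanced coloring $\pi$. A pair $(j,i)$ is \emph{lost} if $\pi(j)\ne i$. The quantity to be minimized is $\Cost(\pi)$, the total weight of the lost pairs.
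\end{definition}

We write $\OPT$ for the minimum cost. An algorithm has \emph{ratio} $1+\eps$ if it always returns a balanced coloring of cost at most $(1+\eps)\OPT$.

\paragraph{Motivations.}
The problem describes agents, such as crawlers or sensors, that collect data independently and later regroup it by category \cite{DLM}. Communication is spent first on choosing the assignment and then on moving the data. A ratio of $2$ or $3$ multiplies the second expense, which may be by far the larger one. We show that this loss can be made arbitrarily small while the first expense also decreases.

\paragraph{The model.}
We keep the model of \cite{DLM}. Agents have distinct identifiers of $O(\log n)$ bits. They know $n$ and the set of colors, but not $p$. Links are reliable and preserve the order of messages. A message of $L\ge1$ bits is charged as $\lceil L/\log n\rceil$ \emph{basic messages}, and the message complexity is the total charge. On a synchronous ring a message crosses a link in one round. On an asynchronous ring delays are finite but arbitrary, and the longest delay is the unit of time. As in \cite{DLM}, the length of a message affects its charge but not its delay.

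\paragraph{Outline of the results.}
The main theorem of \cite{DLM} gives ratio $3$ on synchronous rings, with $O(mn)$ messages and time $O(n\log p)$, when $m$ is polynomial in $n$. A variant has ratio $2+\eps$. On asynchronous rings the bound there is $O(mn+n\log p/\log n)$ messages. Our main result is the following.

\begin{theorem}\label{t:main}
For every $0<\eps\le1$ and all $m\ge n\ge 2$, there are deterministic algorithms with ratio $1+\eps$ and the following complexities.
\begin{itemize}
\item[(a)] On asynchronous rings: time $O(n(\eps^{-2}+\log\log p))$ and
\[
O\Big(\frac{n}{\log n}\Big(\frac m\eps\log\frac2\eps+\log\log p\Big)\Big)\quad\text{basic messages.}
\]
\item[(b)] On synchronous rings: time $O(n(\eps^{-2}+\log p))$ and
\[
O\Big(\frac{nm}{\eps\log n}\log\frac2\eps\Big)\quad\text{basic messages.}
\]
\end{itemize}
Local computation is polynomial in $m$, $\log p$ and $1/\eps$.
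\end{theorem}

For fixed $\eps$, part (b) improves both the ratio and the message complexity of \cite{DLM}, within the same time bound and for every $p$. With the earlier budget of $O(mn)$ messages and more time, it gives ratio $1+O(\log\log n/\log n)$. There is no conflict with the $\Omega(mn)$ lower bound in \cite{DLM}, whose argument concerns algorithms that return an optimal coloring.

Section~\ref{s:related} discusses earlier work. Section~\ref{s:lower} proves a lower bound for approximation algorithms. Together with part (a), it shows that for every constant ratio greater than one, the deterministic message complexity on asynchronous rings is
\[
\Theta\Big(\frac{n(m+\log\log p)}{\log n}\Big).
\]
It was asked in \cite{DLM} whether the dependence on $p$ can be eliminated on asynchronous rings. For deterministic algorithms with a constant ratio it cannot: $\log p$ can be lowered to $\log\log p$, and no further. The same section shows that, for fixed $\eps$, part (b) is message-optimal among deterministic algorithms that take $mn^{O(1)}$ rounds when all weights are $0$ or $1$. Section~\ref{s:alg} presents the algorithms and their complexity, and Section~\ref{s:approx} proves the ratio.

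\section{Related problems and techniques}\label{s:related}

Minimizing the cost is the same as maximizing the retained weight $\sum_jQ_{j,\pi(j)}$, so the centralized problem is a weighted bipartite assignment problem. The two objectives behave differently under approximation. When most items are already in the right place, losing an $\eps$ fraction of the retained weight can increase the cost by an unbounded factor.

\paragraph{Distributed color assignment.}
The conference paper \cite{DLM06} obtains ratio $2+\eps$ assuming that $p$ is known. This assumption is dropped in \cite{DLM}, which also gives ratio $2$ with $O(\log p)$ times as many messages. Arbitrary networks are considered in \cite{DLMM}.

When $n$ does not divide $m$, the algorithm of \cite{DLM} decides in advance which agents receive $K+1$ colors. Its guarantee must then be read as a comparison with colorings that have the same quotas. Indeed, take $n=2$ and $m=3$, and suppose that all items are at the agent with quota one and have two different colors. Then $\OPT=0$, but the quotas force a positive cost. Our algorithm chooses the $r$ larger quotas as part of the optimization.

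\paragraph{Exact matching.}
Blikstad et al.\ \cite{BBEMN} solve weighted bipartite $b$-matching on $N$ vertices, with numbers bounded by $W$, using $O(N\log^2(NW))$ bits of two-party communication. Relaying that much information around the ring takes on the order of $nm\log^2(mp)/\log n$ messages. This approach is preferable for very small $\eps$. For fixed $\eps$, its bound exceeds ours by a factor $\Omega(\log^2n)$.

\paragraph{Auctions.}
Our last phase is an auction in the tradition of Bertsekas \cite{Ber} and of Demange, Gale and Sotomayor \cite{DGS}. Dobzinski, Nisan and Oren \cite{DNO} used auctions as communication protocols. We borrow three further ideas. Stopping when little remains unassigned, which gives $O(\eps^{-2})$ rounds, is from Assadi, Liu and Tarjan \cite{ALT}. Price steps that depend on the weights appear in \cite{LKK,ZH}. Accepting elements and then pruning them under a matroid constraint appears in Fleiner's work \cite{Fle} and in the auctions of Huang and Kobayashi \cite{HK}.

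The approximation guarantees of these auctions refer to the retained weight. Moreover, a direct implementation spends $\Omega(\log m)$ bits on a bid. We need an error that is small compared with the \emph{cost}, and for fixed $\eps$ we can afford only $O(1)$ bits per color on each link. Both requirements are met by a suitable choice of initial prices. We compute an upper bound on the second largest weight of every color, such that these bounds add up to $O(\OPT)$. This takes only $O(m+\log\log p)$ bits per link, and the auction then descends from these prices.

\paragraph{Other tools.}
We use the majority vote algorithm of Boyer and Moore \cite{BM}. It reads a sequence once, stores one element and one counter, and returns the strict majority element if there is one. Searching for a bottleneck value by repeated median tests goes back to Camerini \cite{Cam}. Weighted medians and the encoding of numbers by delays are standard in distributed computing \cite{San}. Our lower bound applies the usual cut-and-paste argument \cite{KN} to many cuts, and pairs distant agents as in \cite{DLM}.

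\section{Lower bound on message complexity}\label{s:lower}

In this section $\alpha$ and $c$ are positive constants, $n$ is sufficiently large, $p\ge1$ and $0\le\eps\le\alpha$. Let {\tt A} be a deterministic algorithm with ratio $1+\eps$ on all instances with $n$ agents, $m$ colors and weights at most $p$. If the ring is synchronous, we also assume that {\tt A} halts on these instances within $T=(m+\log\log p)n^c$ rounds. Some such assumption is needed, because a long enough delay between two messages can encode any amount of information.

Fix the identifiers, and fix one execution of {\tt A} on each instance. Put $h=\lfloor n/4\rfloor$ and $\kappa=hK$, so that $m/16\le\kappa\le m/4$. In our instances, items are stored only in the two arcs
\[
X=\{a_0,\dots,a_{h-1}\},\qquad Y=\{a_{2h},\dots,a_{3h-1}\}.
\]
For $0\le t<h$, the links $(a_{h-1+t},a_{h+t})$ and $(a_{3h-1+t},a_{3h+t})$ form a \emph{cut} between $X$ and $Y$. These $h$ cuts are disjoint. The \emph{history} of a cut lists the messages sent across it, in order of sending, each with its link and direction. In the synchronous case it also lists their rounds.

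\begin{lemma}\label{l:paste}
Suppose that two instances have the same history on a cut. Give $X$ its input from the first instance and $Y$ its input from the second. On the resulting instance, {\tt A} has an execution in which $X$ outputs as on the first instance and $Y$ outputs as on the second.
\end{lemma}

\begin{proof}
In the synchronous case this follows by induction on the rounds. In the asynchronous case, let $\mu_1,\mu_2,\dots$ be the common history. For $t=1,2,\dots$, replay the events on the $X$ side of the first execution, and those on the $Y$ side of the second, up to the sending of $\mu_t$. Then replay the remaining events. A message that is received across the cut before $\mu_t$ is sent is one of $\mu_1,\dots,\mu_{t-1}$, so it is available when needed.
\end{proof}

We say that a family of instances \emph{requires $I$ bits} if, on every cut, each history is shared by at most a $2^{-I}$ fraction of the family.

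\begin{lemma}\label{l:sets}
Some family with weights in $\{0,1\}$ requires $m/256$ bits.
\end{lemma}

\begin{proof}
For each set $S$ of $\kappa$ colors, form an instance with one item of each color in $S$, placing $K$ of these items at each agent of $X$. Since $\OPT=0$, the algorithm must assign all of $S$ to $X$.

Fix a set $S'$. On its instance, $Y$ receives at least $\kappa$ colors. By Lemma~\ref{l:paste}, every $S$ with the same history as $S'$ avoids these colors. The fraction of such sets is at most
\[
\binom{m-\kappa}{\kappa}\Big/\binom m\kappa\le(1-\kappa/m)^\kappa\le e^{-m/256}.\qedhere
\]
\end{proof}

\begin{lemma}\label{l:values}
Some family with weights at most $p$ requires $\log\log p-O(1)$ bits. Moreover, let $L=\min\{p,\lfloor1/\eps\rfloor\}$, with $L=p$ if $\eps=0$. If $L\ge32$, some family with weights at most $p$ requires $\kappa\log(L/16)$ bits.
\end{lemma}

\begin{proof}
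For $i<h$, make $a_i$ and $a_{2h+i}$ partners and reserve $K$ colors for them. For vectors $v,v'$ indexed by the $\kappa$ reserved colors, let $J(v,v')$ be the instance in which color $j$ has weight $v_j$ at its partner in $X$ and weight $v'_j$ at its partner in $Y$. All other weights are zero. Giving every reserved color to the partner with the larger weight is admissible, so the optimum is $\sum_j\min\{v_j,v'_j\}$.

Suppose that $J(v,v)$ and $J(v',v')$ share a history. Lemma~\ref{l:paste} gives executions on $J(v,v')$ and on $J(v',v)$. Let $v_j>v'_j$. On $J(v,v)$, at least one of the two partners does not receive $j$. In one of the two pasted executions, this agent still has weight $v_j$ and does not receive $j$. There, color $j$ costs at least $v_j-v'_j$ more than in the optimum. The case $v'_j>v_j$ is symmetric, and no color ever costs less than in the optimum. Adding the excess costs of the two executions gives
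\begin{equation}\label{e:close}
\sum_j|v_j-v'_j|\le2\eps\sum_j\min\{v_j,v'_j\}.
\end{equation}

For the first family, let $\beta=\lceil2\alpha\rceil+2$ and take the instances $J(v,v)$ with $v=(\beta^t,0,\dots,0)$, for integers $0\le t\le\log_\beta p$. No two distinct such vectors satisfy \eqref{e:close}, so all histories are different.

For the second family, take all $J(v,v)$ with $v\in\{1,\dots,L\}^\kappa$. The right side of \eqref{e:close} is at most $2\kappa$. Hence a history is shared by at most $2^\kappa\binom{3\kappa}{\kappa}\le16^\kappa$ of the $L^\kappa$ instances.
\end{proof}

\begin{theorem}\label{t:lower}
Let {\tt A} be deterministic with ratio $1+\eps$, where $0\le\eps\le\alpha$. Suppose that the ring is asynchronous, or that it is synchronous and {\tt A} halts within $(m+\log\log p)n^c$ rounds when the weights are at most $p$, where $p\ge1$. Then on some instance with weights at most $p$, {\tt A} uses
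\[
\Omega\Big(\frac n{\log n}\Big(m\log\big(2+\min\{p,1/\eps\}\big)+\log\log p\Big)\Big)
\]
basic messages. The implied constant depends only on $\alpha$ and $c$.
\end{theorem}

\begin{proof}
The best of the families above requires $I$ bits, with
\[
I=\Omega\big(m\log(2+\min\{p,1/\eps\})+\log\log p\big).
\]
Let $z=\lfloor\gamma I/\log n\rfloor$ for a small constant $\gamma>0$. There are $n^{O(z)}$ asynchronous histories of charge at most $z$. In the synchronous case $T/z\le n^{c+1}$ for large $n$, so the round numbers multiply this count by at most $\binom{T+z}{z}=n^{O(z)}$. For small enough $\gamma$, the count is at most $2^{I-1}$ in both cases.

On each cut, therefore, at least half of the instances have charge greater than $z$. The cuts are disjoint, so the average total charge over the family is at least $hz/2=\Omega(nI/\log n)$.
\end{proof}

\section{A distributed algorithm, message-optimal for fixed $\eps$}\label{s:alg}

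The algorithm, which we call {\tt Descend}, has three phases. The first elects a leader. The second computes initial prices. The third assigns the colors while lowering their prices. We describe it for asynchronous rings, and then show how to save further messages on synchronous rings.

Two kinds of quantities guide the algorithm. Order statistics are always counted with multiplicity.
\begin{itemize}
\item For a color $j$, let $s_j$ be the second largest of $Q_{j,0},\dots,Q_{j,n-1}$.
\item Take the $(K+1)$-th largest weight of each agent, and let $\rho$ be the $(r+1)$-th largest of these $n$ numbers.
\end{itemize}

\subsection{Asynchronous ring}

After the election, all communication is organized in \emph{laps}. In a lap the leader sends a token once around the ring, and every agent may modify it. The outcome does not depend on the delays. A value is \emph{public} when all agents know it, and one additional lap publishes the final content of a token.

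The \emph{load} of a procedure is the largest total number of bits that it sends over one link. A procedure with $\ell$ laps and load $L$ takes time $O(n\ell)$ and uses
\begin{equation}\label{e:charge}
O\big(n(\ell+L/\log n)\big)
\end{equation}
basic messages.

Let the \emph{exponent} $E_{j,i}=\lceil\log(Q_{j,i}+1)\rceil$ be the binary length of $Q_{j,i}$, and let $u(e)=2^e-1$. Then
\[
Q_{j,i}\le u(E_{j,i})\le2Q_{j,i}.
\]
Let $\sigma_j$ be the exponent of $s_j$, and let $w\ge1$ be the least integer such that all exponents are smaller than $2^w$. Thus $w=O(\log\log p)$ and $2^w=O(\log p)$.

\medskip\noindent{\bf Algorithm {\tt Descend}}

\medskip\noindent{\bf Phase 1.}
The agents elect a leader with $O(n\log n)$ messages in time $O(n)$ \cite{HS}. With $O(1)$ laps of load $O(\log n+w)$, they number themselves clockwise from the leader $a_0$ and publish $w$.

\medskip\noindent{\bf Phase 2.}
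This phase publishes numbers $b_j\ge s_j$ and a number $B\ge\rho+\sum_jb_j$. Section~\ref{s:approx} will show that $B\le\max\{1,14\,\OPT\}$.

We use two subroutines. Given a public set $A$ of colors and a public integer $e$, a \emph{test} publishes $\{j\in A:\sigma_j>e\}$. For each $j\in A$, the token counts the exponents greater than $e$, stopping at two. A test takes two laps and has load $O(1+|A|)$. The other subroutine is selection.

\begin{lemma}\label{l:select}
Suppose that the agents hold at most $m^2$ keys in total, each of $d$ bits. The key of a given public rank can be published with $O(1+d/\log m)$ laps and load $O(d+\sqrt m)$.
\end{lemma}

\begin{proof}
Split the keys into digits of $\lceil(\log m)/4\rceil$ bits. We determine the digits of the answer from the most significant one. A key is \emph{live} if it agrees with the digits found so far. The rank of the answer among the live keys is kept public.

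To find the next digit, run the majority vote algorithm on the next digits of the live keys, and publish its result $x$. Then count the live keys whose next digit is greater than $x$, and those whose next digit equals $x$. This takes $O(1)$ laps of load $O(\log m)$, and reveals whether $x$ is the next digit of the answer.

If it is not, find the digit by counting the live keys for every possible digit value. This takes $O(1)$ laps of load $O(m^{1/4}\log m)$. In this case the correct digit had no strict majority, so the number of live keys is at least halved. This happens at most $2\log m$ times. The total load is $O(d+\log m+m^{1/4}\log^2m)=O(d+\sqrt m)$.
\end{proof}

When the exponents are long, we first locate the range that matters. Put
\[
\Lambda=\min\{w,(m+w)/\log m\}.
\]

\begin{lemma}\label{l:window}
If $w>\log m$, then $\sigma^*=\max_j\sigma_j$ can be published with $O(\Lambda)$ laps and load $O(m+w)$.
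\end{lemma}

\begin{proof}
Select the $(m+1)$-th largest of all $mn$ exponents and call it $\lo$. Two of the $m+1$ largest exponents belong to the same color, so $\sigma^*\ge\lo$. Publish $A=\{j:\sigma_j>\lo\}$. If $A$ is empty, then $\sigma^*=\lo$. Otherwise set $\hi=2^w$. We shrink the interval $(\lo,\hi]$ while maintaining
\[
\lo<\sigma^*\le\hi,\qquad A=\{j:\sigma_j>\lo\}.
\]
Call a pair $(j,i)$ \emph{active} if $j\in A$ and $\lo<E_{j,i}\le\hi$, and let $N$ be the number of active pairs. Initially $N\le m$, and $N$ never increases. Also $N\ge|A|\ge1$, because $\lo<\sigma_j\le\hi$ for all $j\in A$.

While $\hi-\lo>1$, do the following. Publish $N$ and put $d=\min\{w,N+\lceil\sqrt m\rceil\}$. Divide $(\lo,\hi]$ into at most $2^d$ consecutive blocks of length at most $\lceil(\hi-\lo)/2^d\rceil$. Apply Lemma~\ref{l:select} to the block numbers to find the block $(x,y]$ that contains the $\lceil N/2\rceil$-th largest active exponent. Test $A$ at $x$ and at $y$. The tests show which of $(\lo,x]$, $(x,y]$ and $(y,\hi]$ contains $\sigma^*$, and they provide the new set $A$. Continue with that interval. One iteration has load $O(N+\sqrt m)$ and takes $O(1+d/\log m)$ laps.

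If one of the two outer intervals is chosen, $N$ is at least halved. There are at most $\log m$ such iterations. Their total load is $O(m+\sqrt m\log m)=O(m)$, and their values of $d$ add up to $O(\min\{m,w\log m\})$.

If the middle interval is chosen, either the search ends or $\lceil\log(\hi-\lo)\rceil$ decreases by at least $d$. The search certainly ends if $d=w$. So all such iterations except possibly the last have $d=N+\lceil\sqrt m\rceil$, and these values of $d$ add up to at most $w$. Including the last one, there are at most $1+w/\sqrt m$ such iterations. Their total load is $O(w+m)$, and their values of $d$ add up to at most $2w$.

The number of laps is therefore $O(\log m+\min\{m/\log m,w\}+w/\log m)$. Since $w>\log m$, this is $O(\Lambda)$.
\end{proof}

Phase 2 consists of three steps.

\medskip\noindent{\sc Step 1.}
Choose a window $[e_0,e_1]$. If $w\le\log m$, take $e_0=0$ and $e_1=2^w-1$. Otherwise compute $\sigma^*$ and take
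\[
e_0=\max\{0,\sigma^*-\lceil\log m\rceil\},\qquad e_1=\sigma^*.
\]
Let $F_{j,i}$ be the point of the window nearest to $E_{j,i}$. Since $\sigma_j\le e_1$, the second largest $F$-value of color $j$ is $\max\{\sigma_j,e_0\}$. Let $d\ge1$ be the number of bits needed to specify a point of the window. In both cases $d\le w$ and $d=O(\log m)$.

\medskip\noindent{\sc Step 2.}
Let $A_0$ be the set of all colors. For $t=0,1,\dots$, as long as $|A_t|>m/d$:
\begin{itemize}
\item select the $\lceil3|A_t|/2\rceil$-th largest of the $n|A_t|$ values $F_{j,i}$ with $j\in A_t$, and call it $\tau_t$;
\item publish $A_{t+1}=\{j\in A_t:\sigma_j>\tau_t\}$ by a test;
\item set $b_j=u(\tau_t)$ for all $j\in A_t\setminus A_{t+1}$.
\end{itemize}
When the loop ends, one lap collects the two largest $F$-values of each remaining color $j$. They are published, and the agents set $b_j=u(\max\{\sigma_j,e_0\})$.

\medskip\noindent{\sc Step 3.}
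Each agent takes the exponent of its $(K+1)$-th largest weight as a key. The agents select the $(r+1)$-th largest key $e$ and set
\[
R=u(e),\qquad B=\max\Big\{1,\;R+\sum_jb_j\Big\}.
\]

\begin{lemma}\label{l:phase2}
Phase 2 takes $O(\Lambda)$ laps and has load $O(m+w)$. It yields $b_j\ge s_j$ for all $j$, and $\rho\le R\le2\rho$. The sequence $\tau_0,\tau_1,\dots$ is strictly increasing.
\end{lemma}

\begin{proof}
Fewer than $3|A_t|/2$ of the values considered in iteration $t$ exceed $\tau_t$, and each color of $A_{t+1}$ has at least two such values. Hence $|A_{t+1}|\le\frac34|A_t|$. For the same reason, $\tau_{t+1}>\tau_t$ if there is another iteration.

So there are $O(1+\log d)=O(\Lambda)$ iterations. Each takes $O(1)$ laps and has load $O(|A_t|+\sqrt m)$, for a total load of $O(m)$. The remaining colors contribute load $O(d\cdot m/d)=O(m)$. Steps 1 and 3 are covered by Lemmas~\ref{l:window} and~\ref{l:select}.

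Finally, $b_j\ge u(\sigma_j)\ge s_j$ by construction, and the key selected in Step 3 is the exponent of $\rho$.
\end{proof}

\noindent{\bf Phase 3.}
The agents rescale their weights and fix a price step $\delta_j$ for every color:
\[
k=\Big\lceil\frac{84}\eps\Big\rceil,\qquad
\eta=\frac B{km},\qquad
q_{j,i}=\Big\lfloor\frac{Q_{j,i}}\eta\Big\rfloor,\qquad
\delta_j=\Big\lfloor\frac{mb_j}B\Big\rfloor+1 .
\]
Call $a_i$ \emph{rich} if $q_{j,i}>km$ for at least $K+1$ colors $j$. Three properties follow from Lemma~\ref{l:phase2}.
\begin{itemize}
\item[(P1)] $\delta_j\ge1$ for all $j$, and $\sum_j\delta_j\le2m$.
\item[(P2)] For each $j$, at most one agent has $q_{j,i}>k\delta_j$, because $k\delta_j>b_j/\eta\ge s_j/\eta$.
\item[(P3)] At most $r$ agents are rich, because a rich agent has $K+1$ weights greater than $B\ge\rho$.
\end{itemize}

Each color $j$ has a public \emph{price} $x_j\in\{0,\delta_j,\dots,k\delta_j\}$. Each agent $a_i$ provisionally \emph{owns} a set $H_i$ of colors, and these sets are disjoint. The \emph{surplus} of a color $j\in H_i$ is $q_{j,i}-x_j$. It will always be positive, and the price of a color will not change while it is owned.

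Consider the list of surpluses of $a_i$, padded with zeros. Let $f_i$ and $g_i$ be its $K$-th and $(K+1)$-th largest elements. Let $\lambda$ be the $r$-th largest of $g_0,\dots,g_{n-1}$, with $\lambda=\infty$ if $r=0$. The \emph{threshold} of $a_i$ is
\[
y_i=\min\{f_i,\max\{g_i,\lambda\}\}.
\]
Note that $y_i\ge g_i\ge0$.

To \emph{prune} means the following. The $r$ agents with the largest $g_i$, with ties broken in favor of smaller indices, keep up to $K+1$ colors of largest surplus. The other agents keep up to $K$ colors of largest surplus. All other colors are released. After pruning, the sets $H_i$ form an admissible map.

Algorithm~\ref{alg} gives the phase in global terms. Its implementation by laps is described in Lemma~\ref{l:phase3}.

\begin{algorithm}[ht]
\caption{{\tt Descend}, Phase 3}\label{alg}
\begin{algorithmic}[1]
\State $x_j\gets k\delta_j$ for every color $j$
\State $H_i\gets\{j:q_{j,i}>x_j\}$ for every agent $a_i$ \Comment{disjoint by (P2)}
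\State Prune
\While{the prices of the unowned colors add up to more than $m$}
  \State $U\gets$ the unowned colors of positive price; \ $V\gets U$ \Comment{a \emph{stage} begins}
  \For{$i=0,\dots,n-1$}
    \For{each $j\in V$ in turn}
      \If{$q_{j,i}-x_j\ge y_i+\delta_j$} \Comment{with the current $y_i$}
        \State Move $j$ from $V$ to $H_i$
      \EndIf
    \EndFor
  \EndFor
  \State $x_j\gets x_j-\delta_j$ for every $j\in V$
  \State Prune
\EndWhile
\State Extend $H_0,\dots,H_{n-1}$ to a balanced coloring
\end{algorithmic}
\end{algorithm}

For any $n$ lists of nonnegative numbers, let $\Phi$ be the sum of the $K$ largest elements of every list, plus the sum of the $r$ largest values $g_i$. Equivalently, $\Phi$ is the largest sum obtainable by choosing at most $K+1$ elements from each list, with $K+1$ chosen from at most $r$ lists.

\begin{lemma}\label{l:phi}
Inserting a number $z\ge0$ into list $i$ increases $\Phi$ by $(z-y_i)^+$, where $t^+=\max\{t,0\}$, and decreases no threshold. Pruning changes neither $\Phi$ nor any threshold.
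\end{lemma}

\begin{proof}
An insertion decreases none of the order statistics that define the thresholds. If $z\le g_i$, then $\Phi$ is unchanged and $z\le y_i$. Otherwise the sum of the $K$ largest elements of list $i$ grows by $(z-f_i)^+$, and $g_i$ rises to $\min\{z,f_i\}$. Writing $\mu=\max\{g_i,\lambda\}$ for the values before the insertion, the total increase is
\[
(z-f_i)^++(\min\{z,f_i\}-\mu)^+=(z-\min\{f_i,\mu\})^+=(z-y_i)^+.
\]

Pruning preserves every term of $\Phi$, every $f_i$, and $\lambda$. It can lower $g_i$ only when $g_i\le\lambda$, so it also preserves $\max\{g_i,\lambda\}$.
\end{proof}

Let $q^*$ be the maximum of $\sum_jq_{j,\pi(j)}$ over all balanced colorings $\pi$.

\begin{lemma}\label{l:stages}
Let $U_1,\dots,U_S$ be the sets $U$ of the successive stages. Then
\[
\sum_{t=1}^S|U_t|\le4km\qquad\text{and}\qquad S\le4k\min\{k,m\}.
\]
\end{lemma}

\begin{proof}
By (P1), the initial prices add up to at most $2km$. After line 2 the lists contain every positive value $q_{j,i}-x_j$, so at that moment $\Phi\ge q^*-2km$. At all times $\Phi\le q^*$, because the sets $H_i$ are disjoint and prices are nonnegative. Hence $\Phi-\sum_jx_j$ grows by at most $4km$ over all stages.

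In a stage, each $j\in U$ is either taken or refused by everybody. If it is taken, $\Phi$ grows by at least $\delta_j$, by Lemma~\ref{l:phi}. Otherwise $x_j$ falls by $\delta_j$. Therefore
\[
\sum_{t}\sum_{j\in U_t}\delta_j\le4km .
\]
Since $\delta_j\ge1$ and no $U_t$ is empty, this gives the first claim and $S\le4km$. The loop condition gives $\sum_{j\in U_t}\delta_j\ge\sum_{j\in U_t}x_j/k>m/k$, so also $S\le4k^2$.
\end{proof}

\begin{lemma}\label{l:phase3}
Phase 3 can be carried out in time $O(nk^2)$ with $O(nmk\log k/\log n)$ basic messages.
\end{lemma}

\begin{proof}
The only nonlocal quantity in a threshold is $\lambda$, which may be too long to transmit. If $r=0$ it is not needed, so suppose $r\ge1$ and let $M=km+1$. We show that the \emph{capped values} $\min\{g_i,M\}$ suffice for all decisions.

An agent with $g_i\ge M$ is rich. By (P3), capping therefore does not change which $r$ agents are chosen in pruning.

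Next, replacing $\lambda$ by $\min\{\lambda,M\}$ does not change the decision in line 8. Only the case $\lambda>M$ needs an argument. Then exactly $r$ agents are rich. They all have $g_i\ge\lambda$, so their thresholds are unaffected. For another agent $a_i$, if $f_i\le M$, both versions of the threshold equal $f_i$. If $f_i>M$, both versions are at least $M$. In that case $a_i$ already owns $K$ colors with $q_{j,i}>km$. As it is not rich, every color offered to it has $q_{j,i}\le km$, and is refused in both versions.

\smallskip\noindent\emph{Laps.}
Between stages, we keep public the prices, the set $\bigcup_iH_i$, and the multiset $G$ of capped values. The owner of a color is never announced.

The first lap of a stage carries $V$ and two multisets. These contain the old and the new capped values of the agents that have taken a color in this lap. Each agent can thus reconstruct the current $G$, and update it as it takes colors. The second lap publishes the token, and with it the new prices and the new $G$.

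The third lap prunes. From $G$, each agent knows the $r$-th largest capped value and how many agents with exactly this value are to be chosen. A counter of $O(\log n)$ bits resolves these ties. The token collects the released colors, and a fourth lap publishes them. Everybody then updates $G$ by replacing all but its $r$ largest elements with zeros.

Lines 2 and 3 are handled in the same way, after a lap that collects $G$ and $\bigcup_iH_i$. For the final extension, one lap counts the agents that own $K+1$ colors. Another lap carries the unowned colors and the number of larger quotas still available. An agent with at most $K$ colors claims a larger quota if one remains, and fills its quota from the token. These two laps have load $O(m)$.

\smallskip\noindent\emph{Load.}
Apart from counters, each link carries $O(S+1)$ multisets of integers from $\{0,\dots,M\}$. Each multiset in the first two laps of stage $t$ has at most $|U_t|$ elements. The total number of releases is at most $m+\sum_t|U_t|$. By Lemma~\ref{l:stages}, the sizes of all the multisets add up to $O(km)$.

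Encode a multiset by its size and the gaps between its sorted elements, using a prefix code of length $O(\log(2+a))$ for the integer $a$. By concavity, a multiset of size $s\ge1$ takes $O(s\log(2+M/s))$ bits. This function increases with $s$, so
\[
s\log(2+M/s)\le(s+m/k)\log(2+Mk/m)=O\big((s+m/k)\log k\big).
\]
As $S\le4k^2$, the load is $O(km\log k+(S+1)\log n)$.

There are $O(S+1)=O(k^2)$ laps, so \eqref{e:charge} gives $O(n(S+1+km\log k/\log n))$ messages. It remains to note that $\min\{k,m\}=O(m\log k/\log n)$. If $k\le\sqrt m$, this follows from $\sqrt m=O(m/\log m)$, and otherwise from $\log k\ge\frac12\log n$. By Lemma~\ref{l:stages}, the term $S+1$ is therefore absorbed.
\end{proof}

\begin{theorem}\label{t:async}
On an asynchronous ring, {\tt Descend} finds a balanced coloring within the bounds of Theorem~\ref{t:main}(a).
\end{theorem}

\begin{proof}
The loop of Phase 3 ends by Lemma~\ref{l:stages}, and it leaves an admissible map. By \eqref{e:charge} and Lemmas~\ref{l:phase2} and~\ref{l:phase3}, the number of messages is
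\[
\underbrace{O\Big(n\log n+\frac{nw}{\log n}\Big)}_{\text{Phase 1}}
+\underbrace{O\Big(\frac{n(m+w)}{\log n}\Big)}_{\text{Phase 2}}
+\underbrace{O\Big(\frac{nmk\log k}{\log n}\Big)}_{\text{Phase 3}} .
\]
Here $n\log n=O(nm/\log n)$, because $m\ge n$. The time is $O(n(\Lambda+k^2))$, and $\Lambda\le w$. Locally, the agents only sort, count and do arithmetic on rationals of polynomial length.
\end{proof}

\subsection{Synchronous ring}

On a synchronous link, an integer $x\ge0$ can be sent as two basic messages that are $x+1$ rounds apart. We use this to remove $w$ from the message complexity.

\begin{theorem}\label{t:sync}
On a synchronous ring, a variant of {\tt Descend} finds a balanced coloring within the bounds of Theorem~\ref{t:main}(b).
\end{theorem}

\begin{proof}
In Phase 1, compute and publish the largest exponent by means of delays. This takes $O(n)$ messages and time $O(n\log p)$, and makes $w$ public. If $w\le m$, continue as before; the bounds of Theorem~\ref{t:async} are then sufficient.

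Suppose that $w>m$. In Step 1 take the whole window, that is, $e_0=0$, $e_1=2^w-1$ and $d=w$. The loop of Step 2 now runs until $A_t$ is empty. Still $|A_{t+1}|\le\frac34|A_t|$, so there are $O(\log m)$ iterations, and the tests have total load $O(m)$. The claims of Lemma~\ref{l:phase2} about $b_j$, $R$ and $\tau_t$ hold with the same proof. It remains to carry out $O(\log m)$ selections on keys of $w$ bits.

In a selection all keys start out live, and the following is repeated. Divide the ring into groups of at most $\lceil\sqrt n\rceil$ consecutive agents, using $O(\sqrt n)$ groups. Each agent with live keys adds their median to the token, weighted by their number. The last agent of a group replaces the contributions of the group by their weighted median, with their total weight. The leader publishes the weighted median of the group values as the pivot. At least one eighth of the live keys are no smaller than the pivot, and at least one eighth are no larger. Count the live keys above the pivot and those equal to it. Either the pivot is the answer, or at least one eighth of the live keys can be discarded.

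A selection thus takes $O(\log m)$ laps, each carrying $O(\sqrt n)$ keys and counters. Over all selections, a link carries $O(\sqrt m\log^2m)$ of them. Send each key as two halves encoded by delays, using $O(1)$ messages and $O(2^{w/2})$ rounds. Including the counters, this costs $O(\sqrt m\log^3m)=O(m/\log n)$ messages per link. The total time is
\[
O\big(n\sqrt m\,\log^2m\cdot2^{w/2}\big)=O\big(nw2^{w/2}\big)=O(n2^w)=O(n\log p).
\]
Phase 3 is unchanged.
\end{proof}

\section{Approximation factor of Algorithm {\tt Descend}}\label{s:approx}

The arguments of this section apply to both versions of the algorithm. We first compare $B$ with the optimal cost, and then bound the error of the auction.

\begin{lemma}\label{l:budget}
$B\le\max\{1,14\,\OPT\}$.
\end{lemma}

\begin{proof}
Fix an optimal coloring. For each color it loses one of the two heaviest pairs, so $\sum_js_j\le\OPT$. There are $r+1$ agents that each have $K+1$ weights of at least $\rho$, and one of them receives only $K$ colors. Hence $\rho\le\OPT$ and $R\le2\,\OPT$.

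Every $b_j$ equals $u(\sigma_j)$, or $u(e_0)$, or $u(\tau_t)$ with $j\in A_t$ and $\tau_t>e_0$. The values of the first kind add up to at most $2\sum_js_j\le2\,\OPT$.

The values of the second kind vanish if $e_0=0$. Otherwise $e_0=\sigma^*-\lceil\log m\rceil>0$, and they add up to at most
\[
m2^{e_0}\le2^{\sigma^*}\le2\max_js_j\le2\,\OPT .
\]

For the third kind, let $\tau_t>e_0$. At least $3|A_t|/2$ pairs with a color in $A_t$ have $F_{j,i}\ge\tau_t$, and hence $E_{j,i}\ge\tau_t$. The optimal coloring retains only one pair per color, so it loses at least $|A_t|/2$ of these pairs. The numbers $\tau_t$ are distinct by Lemma~\ref{l:phase2}. Therefore
\[
\sum_{t:\,\tau_t>e_0}\frac{|A_t|}2\,2^{\tau_t}
\le\sum_{(j,i)\text{ lost}}\ \sum_{\tau=1}^{E_{j,i}}2^\tau
=\sum_{(j,i)\text{ lost}}2u(E_{j,i})\le4\,\OPT .
\]
So the values of the third kind add up to at most $8\,\OPT$. In total, $R+\sum_jb_j\le14\,\OPT$.
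\end{proof}

\begin{lemma}\label{l:error}
When the loop of Phase 3 ends, $\sum_i\sum_{j\in H_i}q_{j,i}\ge q^*-5m$.
\end{lemma}

\begin{proof}
We claim that from line 2 onward,
\begin{equation}\label{e:inv}
q_{j,i}-x_j\le y_i+2\delta_j\qquad\text{whenever }j\notin H_i .
\end{equation}
After line 2 the left side is at most zero. Thresholds never decrease, by Lemma~\ref{l:phi}, so only two events need attention. When $a_i$ releases a color, its surplus is at most $g_i\le y_i$, and pruning preserves $y_i$. When the price of $j$ is lowered, every agent has just refused it. Thus $q_{j,i}-x_j<y_i+\delta_j$ holds for all $i$ at the old price, and \eqref{e:inv} holds at the new one.

Consider the final state, and let $\pi$ be a balanced coloring that attains $q^*$. For each color $j\notin H_{\pi(j)}$, insert the number $(q_{j,\pi(j)}-x_j-2\delta_j)^+$ into the list of agent $a_{\pi(j)}$. By \eqref{e:inv} and Lemma~\ref{l:phi}, none of these successive insertions changes $\Phi$. Now every color $j$ has its own element in the list of $a_{\pi(j)}$, of value at least $q_{j,\pi(j)}-x_j-2\delta_j$. Since $\pi$ is balanced, these elements add up to at most $\Phi$. Hence
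\[
q^*\le\Phi+\sum_jx_j+2\sum_j\delta_j .
\]
The final state is pruned, so $\Phi=\sum_i\sum_{j\in H_i}(q_{j,i}-x_j)$. The prices of the unowned colors add up to at most $m$, and $2\sum_j\delta_j\le4m$ by (P1). The lemma follows.
\end{proof}

\begin{theorem}\label{t:ratio}
Both versions of {\tt Descend} have ratio $1+\eps$.
\end{theorem}

\begin{proof}
Let $\pi$ be the output and let $\pi^*$ be an optimal coloring. We have $\eta q_{j,i}\le Q_{j,i}<\eta(q_{j,i}+1)$, so Lemma~\ref{l:error} gives
\[
\sum_jQ_{j,\pi(j)}\ge\eta(q^*-5m)\ge\sum_jQ_{j,\pi^*(j)}-6m\eta .
\]
Consequently
\[
\Cost(\pi)-\OPT\le6m\eta=\frac{6B}k\le\frac{\eps B}{14}.
\]
If $\OPT\ge1$, this is at most $\eps\,\OPT$ by Lemma~\ref{l:budget}. If $\OPT=0$, then $B=1$. In that case $\Cost(\pi)$ is a nonnegative integer smaller than one, so it is zero.
\end{proof}

Theorems~\ref{t:async}, \ref{t:sync} and~\ref{t:ratio} together prove Theorem~\ref{t:main}. The upper bound also carries over to other networks.

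\begin{corollary}
For $0<\eps\le1$ and $m\ge n$, on any connected asynchronous network with $n$ agents and $\nu$ links, ratio $1+\eps$ can be achieved deterministically with
\[
O\Big(\nu+\frac n{\log n}\Big(\frac m\eps\log\frac2\eps+\log\log p\Big)\Big)
\]
basic messages.
\end{corollary}

\begin{proof}
A rooted spanning tree can be built with $O(\nu+n\log n)$ messages \cite{GHS}. Arrange the agents in a virtual ring in depth-first order. The links of this ring are tree paths of total length $2(n-1)$. Our bounds on laps and load hold for every link of the ring, so \eqref{e:charge} remains valid.
\end{proof}

\section{Conclusion}

For deterministic algorithms on asynchronous rings with $m\ge n$, all constant ratios greater than one have the same message complexity, namely $\Theta(n(m+\log\log p)/\log n)$. Synchrony removes the term $\log\log p$ within time $O(n\log p)$. Exact solutions are more expensive: with $\eps=0$, Theorem~\ref{t:lower} shows that a deterministic asynchronous algorithm needs $\Omega(nm\log p/\log n)$ messages.

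We have not determined the dependence on $\eps$. For $p\ge1/\eps$, the coefficient of $nm/\log n$ lies between $\Omega(\log(2/\eps))$ and $O(\eps^{-1}\log(2/\eps))$. Our lower bound also covers only deterministic algorithms on rings, so randomization or better connected networks may allow further savings.

\end{document}
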